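# Hidden Variables with Many States: Curved Exponential Families and the Validity of BIC

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every multinomial Bayesian network with hidden variables behaves as a regular model in Bayesian model selection once its hidden variables have enough states. The network then defines a curved exponential family, and the usual priors on its parameters induce a continuous positive density on that family. The Bayesian Information Criterion (BIC) approximates the log marginal likelihood with bounded error at *every* distribution in the model, including those for which hidden states, hidden variables or edges are superfluous. The graph and the number of hidden variables are arbitrary. For hidden variables without parents and a uniform prior, $3d+2$ states suffice, where $d$ is the dimension of the model. Linear growth in $d$ is necessary.

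## 1 Introduction

A Bayesian network with hidden variables describes a family of distributions over its observable variables. To compare such networks, a Bayesian integrates the likelihood over the parameters of each one. For linear and curved exponential families (CEFs), the logarithm of this integral is approximated by BIC, the maximized log likelihood minus $\frac d2\log N$, where $d$ is the dimension and $N$ the sample size (Schwarz, 1978; Haughton, 1988). Geiger, Heckerman, and Meek (1996) proposed the same formula for networks with hidden variables. Geiger and Meek (1998) posed the two questions on which that proposal rests: are these networks CEFs, and is BIC valid for them?

Both questions have negative answers when hidden variables have few states. A naive Bayes model with a binary class variable need not be a CEF (Geiger, Heckerman, King, and Meek, 2001), and BIC fails at some of its distributions (Rusakov and Geiger, 2005). The exceptional distributions have measure zero, but model selection depends on them, because they include distributions generated by smaller competing networks. Watanabe (2009) showed that $d/2$ must in general be replaced by a *learning coefficient* that depends on the true distribution. The criterion of Drton and Plummer (2017) takes these coefficients as input. They have been studied one family at a time, for example for binary latent trees (Zwiernik, 2011), principal components (Drton, McCormack, and Windisch, 2026), and item response models (Suzuki, Ikejiri, and Kurumadani, 2026). Yamazaki and Watanabe (2003) give upper bounds for a class of networks with several hidden variables.

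We show that both answers become positive, for every graph, when the numbers of hidden states exceed an explicit threshold. First, the model is then a CEF (Theorem 2). The closest earlier result is that of Evans (2018), who proved that with unrestricted hidden variables the model has the same dimension as the *nested Markov model*, a CEF that contains it. We prove that every distribution in the model comes from a parameter at which the Jacobian matrix has full rank.

Being a CEF does not by itself justify BIC. The parameterization keeps its singularities however many states are added, and these can make the induced prior density unbounded. Our main step is to prove that, above the threshold, the induced density is continuous and positive (Theorem 3). It follows that BIC, and indeed the full Laplace approximation, holds at every distribution in the model (Theorem 4). In Watanabe's terms, the learning coefficient is $d/2$ with multiplicity one throughout. This gives a Bayesian justification for scoring a network by the dimension left by its independence and Verma constraints, as suggested by Geiger and Meek (1998) and practiced by Shpitser, Richardson, Robins, and Evans (2012).

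That polynomial maps in many variables tend to have well-behaved densities goes back to Birch (1962), and was developed by Aizenbud and Avni (2016) and Glazer and Hendel (2019). A statistical instance is the formula of Aoyagi and Watanabe (2005) for reduced rank regression with a wide hidden layer. Our estimate adapts an inequality of Lovett (2019).

Finally, we examine how many states are needed. For naive Bayes models with $n$ binary features and a uniform prior, the threshold for BIC is $2^n-O(n)$. We also show that the P-structure with a ternary hidden variable is a CEF, a question left open by Geiger and Meek (1998), although BIC fails for it.

## 2 Bayesian Networks with Hidden Variables

In this background section we define the models and describe a system of coordinates for their observable distributions.

### 2.1 Definitions

Let $G$ be a directed acyclic graph with observable variables $V$ and hidden variables $U$. Hidden variables may have parents of either kind. We assume that each has an observable descendant, since the others can be deleted. Variable $w$ has states $0,\dots,k_w-1$, where $k_w\ge2$.

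A *parameter* $\theta$ consists of a *table* $\theta_w$ for each variable, with one *row* $\theta_w(\cdot\mid c)$ for each configuration $c$ of its parents. Let $\mathbb A$ be the affine space of real parameters whose rows sum to one. Let $\Theta\subset\mathbb A$ be the set on which all entries are positive. Multiplying the tables and summing over $U$ gives a distribution $P_\theta$ over $V$. As in Geiger and Meek (1998), the *model* is
$$M=\{P_\theta:\theta\in\Theta\}.$$
It is a CEF of dimension $d$ if it is a smooth $d$-dimensional manifold in the open probability simplex.

For $C\subseteq V$, let $U(C)$ be the set of hidden variables having a directed path to $C$ on which only the last vertex is observable. Let $\mathrm{pa}(C)$ be the set of observable parents of members of $C\cup U(C)$. This set may meet $C$. The *head* of $C$ is $C\setminus \mathrm{pa}(C)$.

Join two observable variables $v,v'$ when $U(v)\cap U(v')\ne\emptyset$. A nonempty subset of $V$ is *connected* if it induces a connected subgraph under this relation. The connected components of $C$ are its *districts*. The sets $D\cup U(D)$, as $D$ ranges over the districts of $V$, partition $V\cup U$.

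### 2.2 Coordinates

For $C\subseteq V$ and a configuration $x$ of $C\cup\mathrm{pa}(C)$, define
$$Q_C(x)=\sum_h\ \prod_{w\in C\cup U(C)}\theta_w(x,h),$$
where $h$ ranges over configurations of $U(C)$ and $\theta_w(x,h)$ is the entry selected by $(x,h)$. This polynomial on $\mathbb A$ is affine in each table, and $Q_V=P_\theta$. Directly from the definition,
$$\sum_{x_v}Q_C=Q_{C\setminus v}\quad(v\text{ in the head of }C),\qquad Q_C=\prod_{D\text{ a district of }C}Q_D.\tag{1}$$

A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a variable in the head or passing to a district. A connected reachable set is *intrinsic*. A *coordinate* is a pair $a=(S,x)$, where $S$ is intrinsic and $x$ is a configuration of $S\cup\mathrm{pa}(S)$ with $x_v\neq0$ for all $v$ in the head of $S$. Put $q_a=Q_S(x)$. This defines a polynomial map $q:\mathbb A\to\mathbb R^d$, where
$$d=\sum_{S\text{ intrinsic}}\ \prod_{v\in S\setminus\mathrm{pa}(S)}(k_v-1)\prod_{v\in \mathrm{pa}(S)}k_v .$$
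The number $d$ is the dimension of the nested Markov model. The next lemma is a form of results of Tian and Pearl (2002) and Evans and Richardson (2019).

**Lemma 1** *There are a polynomial map $\Phi$ and a rational map $\Psi$, the latter smooth on the open simplex, such that $P_\theta=\Phi(q(\theta))$ and $q(\theta)=\Psi(P_\theta)$ for $\theta\in\Theta$. They do not depend on the numbers of hidden states, and the first identity holds on all of $\mathbb A$.*

**Proof:** We show by induction on $|C|$ that $Q_C$ is a polynomial in $q$ for reachable $C$. We have $Q_\emptyset=1$. If $C$ has several districts, use the product in (1). If $C$ is intrinsic and $x_v=0$ for some $v$ in its head, the sum in (1) expresses $Q_C(x)$ through $Q_{C\setminus v}$ and values of $Q_C$ with fewer zeros in the head. When no zeros remain, the value is a coordinate.

Conversely, deleting a head variable is a summation. If $D$ is a district of $C$, order $C$ topologically. By (1), each $Q_{C_{\le v}}$ is a margin of $Q_C$, and $Q_D=\prod_{v\in D}Q_{C_{\le v}}/Q_{C_{<v}}$. Thus each coordinate is obtained from $P_\theta$ by sums, products and quotients of positive numbers. □

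Let $e_i$ be the indicator of state $i$. Put $\Delta_i=e_i-e_0$ for $i\ne0$, and $\Delta_0=e_0-e_1$. For two coordinates $(S,x)$ and $(S,x')$ with the same set,
$$\prod_{v\in S}\mathbf 1[x'_{\mathrm{pa}(v)}=x_{\mathrm{pa}(v)}]\ \Delta_{x_v}(x'_v)=\mathbf 1[x'=x].\tag{2}$$
Indeed, the indicators force agreement on $\mathrm{pa}(S)$, and on the head neither $x_v$ nor $x'_v$ is zero.

For a district $D$ of $V$, let $q_D$ be the vector of the $d_D$ coordinates with $S\subseteq D$. It depends only on the tables of $D\cup U(D)$. For $u\in U(D)$ we write $d_u=d_D$, so that $d_u\le d$.

## 3 Curved Exponential Families

In this section we show that the model is a CEF when the hidden variables have enough states. We call $\theta$ *regular* if the Jacobian matrix of $q$ has rank $d$ at $\theta$.

### 3.1 Regular parameters

Put $K_v=k_v$ for observable $v$. For hidden $u$, define in topological order
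$$K_u=3d_u+2\prod_{w\text{ a parent of }u}K_w .$$
In particular, $K_u=3d_u+2$ if $u$ has no parents.

**Theorem 1** *Suppose $k_u\ge K_u$ for all hidden $u$. Let $\theta'$ be a parameter for the same graph with any finite numbers of hidden states, nonnegative hidden tables, and positive observable tables. Then there is a regular $\theta\in\Theta$ with $q(\theta)=q(\theta')$.*

The proof first adds states to obtain full rank, using perturbations related to those of Evans (2018). It then removes states by Carathéodory's theorem, as Rosset, Gisin, and Wolfe (2018) do, but in a way that keeps the rank.

**Proof:** *Step 1: obtaining full rank.* For each coordinate $a=(S_a,x)$, choose a spanning tree of the connected set $S_a$. For each tree edge $\{v,v'\}$, attach a new independent fair sign to some $u\in U(v)\cap U(v')$. For $v\in S_a$, let $\chi_{a,v}$ be the product of the signs on the edges of this tree at $v$.

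Enlarge each hidden variable so that it records its old value, its signs, and a copy of the values of all its enlarged parents. The parents of an observable $v$ now reveal every $\chi_{a,v}$ and the values $x'_{\mathrm{pa}(v)}$. Each is read along a fixed path; configurations with inconsistent copies have weight zero. To the entry of the table of $v$ for state $x'_v$, add
$$\sum_{a=(S_a,x):\ v\in S_a} z_{a,v}\ \chi_{a,v}\ \mathbf 1[x'_{\mathrm{pa}(v)}=x_{\mathrm{pa}(v)}]\ \Delta_{x_v}(x'_v),$$
where the $z_{a,v}$ are real numbers. The rows still sum to one.

Expand the product that defines a coordinate $q_b$ and average over the signs. If a term uses the perturbation $a$ at a nonempty proper subset of $S_a$, then some sign occurs in it exactly once, and the term vanishes. Writing $\eta_a=\prod_{v\in S_a}z_{a,v}$ and using (2), we get
$$q_b=q_b(\theta')+\eta_b+R_b,$$
where $R_b$ is a polynomial without constant term in those $\eta_a$ with $S_a\subsetneq S_b$.

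For each $a$, set one $z_{a,v}$ to zero and the others to a small $\epsilon>0$. Then $q=q(\theta')$ and the observable tables are positive. The derivatives with respect to the variables set to zero form a triangular matrix with nonzero diagonal. Hence the Jacobian matrix with respect to the observable tables has rank $d$. This matrix is block diagonal, with one block for each district of $V$.

*Step 2: removing states.* Treat the hidden variables in topological order. Let $u\in U(D)$, and suppose that its table now has $c$ rows, so that $3d_u+2c\le K_u$. For each state $h$ of $u$, multiply the entries for $h$ in all rows by $t_h$. Requiring that the rows sum to one and that $q$ is unchanged gives a linear system
$$\sum_h t_hy_h=\sum_h y_h,\qquad y_h\in\mathbb R^{p},\quad p\le d_u+c .$$
Choose a nonzero $d_u\times d_u$ minor in the Jacobian block of $D$. Its entries are affine in $t$, so it is a polynomial $J(t)$ of degree at most $d_u$, with $J(1,\dots,1)\ne0$. The other blocks do not depend on $t$.

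Let $B$ index a basis of the span of the $y_h$. By Carathéodory's theorem for cones, $\sum_{h\notin B}y_h$ is a nonnegative combination of at most $p$ of its summands. So the system has a nonnegative solution $t^0$ that equals 1 on $B$ and has at most $2p$ nonzero entries.

All solutions are parameterized freely by the increments $t_h-t_h^0$ for $h\notin B$. In these variables $J$ is a nonzero polynomial, and each of its monomials involves at most $d_u$ variables. Choose one monomial and set all increments not occurring in it to zero. The resulting polynomial is nonzero, so it is nonzero at some small positive values of the remaining increments. We obtain a solution $t\ge0$ with $J(t)\ne0$ and at most $2p+d_u\le K_u$ nonzero entries. Delete the states with $t_h=0$ and the rows conditioned on them. Those rows have no effect on $q$, so both $q$ and the rank are preserved.

*Step 3: restoring positivity.* Add states of probability zero until each $u$ has $k_u$ states, filling the new rows with uniform distributions. Then move the hidden tables slightly so that they become positive. By the implicit function theorem, a small change in the observable tables restores the value of $q$ and keeps the rank. □

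**Theorem 2** *If $k_u\ge K_u$ for all hidden $u$, then $M$ is a curved exponential family of dimension $d$. It does not change when further hidden states are added.*

**Proof:** By Theorem 1, the set $O=q(\Theta)$ is open in $\mathbb R^d$ and does not depend on the $k_u\ge K_u$. By Lemma 1, $M=\Phi(O)$ and $\Psi\circ\Phi$ is the identity on $O$. Thus $\Phi$ is a diffeomorphism from $O$ onto $M$. □

### 3.2 The P-structure

For particular graphs fewer states suffice. The P-structure is the chain $X_1\to X_2\to X_3\to X_4$ of binary variables together with a hidden parent of $X_2$ and $X_4$.

**Proposition 1** *The P-structure with a ternary hidden variable is a CEF of dimension 11.*

**Proof:** Three coordinates are the free entries in the tables of $X_1$ and $X_3$. The other eight are the nonconstant entries of the $3\times3$ matrix
$$T=\sum_h\pi_h\,(1,f_h)^{\top}(1,g_h).$$
Here $\pi_h$ is the probability of hidden state $h$, and $f_h,g_h\in(0,1)^2$ list the probabilities that $X_2=1$ and $X_4=1$ given $h$ and the observable parent. As in Theorem 2, it suffices to find a regular parameter for each such $T$.

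If the three points $f_h$ are affinely independent, the parameter is regular: varying the $g_h$ moves the last two columns of $T$ freely and fixes the first, and translating the $f_h$ moves the first.

Otherwise the $f_h$ lie inside a segment with distinct endpoints $f',f''\in(0,1)^2$. Writing each $f_h$ as a mixture of the endpoints and collecting terms gives a positive representation of $T$ with two states. Split the state with point $f'$ into two equally likely states with the same $g$ and points $f'\pm\epsilon b$, where $b$ is transverse to the segment. This preserves $T$ and gives three affinely independent points. □

## 4 Induced Prior Distributions

In this section we study the distribution of $q(\theta)$ under a prior on $\Theta$. We assume that the prior density $f$ is continuous and positive on $\Theta$ and that, for some $0<\alpha\le1$,
$$f(\theta)\le C\prod_{w,c,i}\theta_w(i\mid c)^{\alpha-1}.\tag{3}$$
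This covers bounded densities, with $\alpha=1$, and products of Dirichlet densities whose hyperparameters are at least $\alpha$.

Put $m_u=k_u-1$ if $u$ has no parents, and $m_u=\lfloor (k_u-1)/2\rfloor$ otherwise. Throughout this section we assume
$$\alpha\, m_u>d_u\quad\text{for all hidden }u.\tag{4}$$
Condition (4) follows from $k_u\ge K_u$ if $\alpha=1$, or if $\alpha\ge1/3$ and the hidden variables have no parents. It always follows from $k_u\ge K_u/\alpha$.

### 4.1 Decay of characteristic functions

The first lemma is a Gaussian version of an inequality that Lovett (2019) proved over finite fields.

**Lemma 2** *Let $Z_1,\dots,Z_p$ be independent centered Gaussian vectors. Let $F$ be a real function that is affine in each $Z_j$, and let $F^*$ be the part of $F$ that is linear in every $Z_j$. Then $|\mathbb E e^{iF}|\le \mathbb E e^{iF^*}$.*

**Proof:** Write $F=F_1+F_0$, where $F_1$ is linear in $Z_1$ and $F_0$ does not involve $Z_1$. The expectation of $e^{iF_1}$ over $Z_1$ is nonnegative, so $|\mathbb E e^{iF}|\le\mathbb E e^{iF_1}$. Repeat with $Z_2,\dots,Z_p$. □

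We compare the prior with mixtures of Gaussians on $\mathbb A$. Fix $0<\gamma<\alpha$ with $\gamma m_u>d_u$ for all $u$, and choose a *reference state* in every row. Let the non-reference entries be independent variables of the form $\sigma Z$. Here $Z$ is standard normal, and the independent *scale* $\sigma$ has density proportional to $\sigma^{\gamma-1}$ on $(0,2)$. The reference entries are determined by the row sums. Call the resulting density $g$.

The density of $\sigma Z$ is continuous and positive away from zero. At $z\in(0,1)$ it is at least a constant times $z^{\gamma-1}$, as one sees by integrating over $z<\sigma<2z$.

**Lemma 3** *Let $D$ be a district of $V$ with $U(D)\ne\emptyset$. There are constants $C$ and $\kappa>d_D$ such that, for all $\xi\in\mathbb R^{d_D}$ and all real affine functions $\lambda$ on $\mathbb A$,*
$$\big|\mathbb E_g\, e^{i(\xi\cdot q_D+\lambda)}\big|\le C(1+|\xi|)^{-\kappa}.$$

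**Proof:** Let $\nu=|V\cup U|$ and $m=\min_{u\in U(D)}m_u$. Choose $0<\beta<\gamma$ and $\delta>0$ such that $\kappa=\beta m(1-\delta\nu)>d_D$. We may assume that $R=\max_a|\xi_a|$ is large. Choose the coordinate $a=(S,x)$ that maximizes $|\xi_a|R^{\delta|S|}$. Then
$$|\xi_a|\ge R^{1-\delta\nu},\qquad |\xi_{(S',x')}|\le R^{-\delta}|\xi_a|\quad\text{for } S'\supsetneq S.\tag{5}$$

Put $W=S\cup U(S)$. Every member of $S$ has a hidden parent, so $|W|\ge2$. Every member of $U(S)$ has a child in $W$. Since $S$ is connected, the edges within $W$ that start at hidden variables connect $W$.

*Choice of directions.* For $j=1,\dots,m$ we construct a configuration $h^j$ of $U(S)$ and a direction $b_{w,j}$ in the table of each $w\in W$. The direction is supported on the row selected by $(x,h^j)$.

Go through $U(S)$ in topological order. If $u$ has parents, choose two distinct states $h^j_u,\bar h^j_u$ that differ from the reference state of this row and from all states chosen for $u$ at smaller $j$. If $u$ has no parents, choose $h_u^j$ in the same way and let $\bar h^j_u$ be the reference state. The definition of $m_u$ makes these choices possible. Set
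$$b_{u,j}=e_{h^j_u}-e_{\bar h^j_u}\quad(u\in U(S)),\qquad b_{v,j}=\Delta_{x_v}\quad(v\in S).$$
Each direction involves one or two non-reference entries, and different directions involve disjoint sets of such entries.

Condition on all scales. Then $\theta$ is Gaussian and decomposes as
$$\theta=\theta^\circ+\sum_{w\in W}\sum_{j=1}^m\tau_{w,j}Z_{w,j}\,b_{w,j},$$
where the $Z_{w,j}$ are independent standard normal variables, independent of $\theta^\circ$. Here $\tau_{w,j}$ is $\sigma$ or $(\sigma^{-2}+\sigma'^{-2})^{-1/2}$, in terms of the scales of the entries involved. Unconditionally, the $\tau_{w,j}$ are independent, and $\mathbb E\tau_{w,j}^{-\beta}<\infty$ because $\beta<\gamma$.

*The multilinear part.* Condition also on $\theta^\circ$, and apply Lemma 2 to $F=\xi\cdot q_D+\lambda$ and the vectors $(Z_{w,j})_j$ for $w\in W$. Since $|W|\ge2$, the function $\lambda$ does not contribute to $F^*$. A coordinate $Q_{S'}(x')$ contributes only if $S\subseteq S'$. Its coefficients are found by replacing each table $\theta_w$, $w\in W$, with one direction $b_{w,j_w}$.

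Consider an edge $u\to w$ in $W$ with $u$ hidden. In a nonzero summand, the factor for $w$ requires $h_u=h_u^{j_w}$, while the factor for $u$ requires $h_u\in\{h_u^{j_u},\bar h_u^{j_u}\}$. Hence $j_u=j_w$. By connectedness all the indices equal some $j$, and $h=h^j$ on $U(S)$. For $S'=S$ the coefficient is then $\mathbf 1[x'=x]$, by (2). For $S'\supsetneq S$ it is a polynomial of degree at most $\nu$ in the tables outside $W$. By (5),
$$F^*=\sum_{j=1}^m c_j\prod_{w\in W}\tau_{w,j}Z_{w,j},\qquad |c_j-\xi_a|\le CR^{-\delta}|\xi_a|(1+L)^{\nu},$$
where $L$ is the largest absolute entry of the tables outside $W$.

*The estimate.* The entries have sub-Gaussian tails, so the probability that $L>R^{\delta/(2\nu)}$ decreases faster than every power of $R$. Outside this event, $|c_j|\ge|\xi_a|/2$ for large $R$. For independent standard normal variables and $\beta<1$,
$$\mathbb E e^{itZ_1\cdots Z_p}=\mathbb E e^{-t^2(Z_2\cdots Z_p)^2/2}\le C\,\mathbb E|tZ_2\cdots Z_p|^{-\beta}\le C'|t|^{-\beta}.$$
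The $m$ summands of $F^*$ are conditionally independent. Thus the conditional expectation of $e^{iF}$ has absolute value at most $C|\xi_a|^{-\beta m}\prod_{w,j}\tau_{w,j}^{-\beta}$. Averaging and using (5) gives $CR^{-\kappa}$. The constants are uniform because there are finitely many choices of $a$. □

### 4.2 Continuity of the induced density

An observable variable with no hidden parent is a district by itself, and its coordinates are the free entries of its table. Let $Y\subseteq\mathbb R^d$ be the open set on which all tables of this kind are positive. It contains $O=q(\Theta)$.

**Theorem 3** *Under (3) and (4), the prior distribution of $q(\theta)$ has a density $\rho$ that is continuous on $Y$. It vanishes on $Y\setminus O$, and it is positive at the image of every regular parameter in $\Theta$.*

**Proof:** Fix the reference states. For a bounded function $\psi$ on $\mathbb A$, let $\rho_\psi$ be the density, if it exists, of the image under $q$ of the measure $\psi g\,d\theta$.

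Suppose first that $\psi=\prod_D\psi_D$, where $\psi_D$ is a smooth compactly supported function of the tables of $D\cup U(D)$. The image measure is then a product over the districts of $V$. If $U(D)\neq\emptyset$, write $\psi_D$ as an absolutely convergent Fourier integral. By Lemma 3, the factor for $D$ has an integrable Fourier transform, and hence a continuous density. If $U(D)=\emptyset$, then $q_D$ is an affine isomorphism from the space of the one table involved, and the density is continuous where that table is positive. So $\rho_\psi$ exists and is continuous on $Y$. The same argument applies to $\psi=1$.

By the Stone–Weierstrass theorem, every continuous compactly supported $\psi$ is a uniform limit of finite sums of such products. Since
$$|\rho_\psi-\rho_{\psi'}|\le\|\psi-\psi'\|_\infty\,\rho_1,\tag{6}$$
the corresponding densities converge locally uniformly on $Y$. Hence $\rho_\psi$ is continuous for every such $\psi$.

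For each choice $r$ of reference states, let $f_r$ be $f$ multiplied by the product of all reference entries. The rows sum to one, so $f=\sum_rf_r$. Let $g_r$ be the corresponding density $g$. By (3), on $\Theta$,
$$\frac{f_r}{g_r}\le C\prod_{\text{non-reference}}\theta_w(i\mid c)^{\alpha-\gamma}\prod_{\text{reference}}\theta_w(i\mid c)^{\alpha}.$$
The right side tends to zero at the boundary of $\Theta$. Therefore $f_r/g_r$, extended by zero, is continuous and compactly supported. Summing over $r$ proves that $\rho$ is continuous.

Each $f_r/g_r$ is also a uniform limit of continuous functions with compact support inside $\Theta$. Their densities vanish near any point of $Y\setminus O$, so by (6) $\rho$ vanishes there.

Finally, near a regular $\theta\in\Theta$ the map $q$ is a projection in suitable smooth coordinates, and $f$ is bounded away from zero. So $\rho$ is bounded away from zero near $q(\theta)$. □

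## 5 Asymptotic Model Selection

In this section we derive the asymptotic form of the marginal likelihood
$$P(Data\mid G)=\int_\Theta P_\theta(Data)f(\theta)\,d\theta .$$
We then examine how many states are necessary, and describe the posterior distribution of causal effects.

### 5.1 Validity of BIC

Let $I(y)$ be the Fisher information matrix of the family $\Phi(y)$.

**Theorem 4** *Suppose that $k_u\ge K_u$ for all hidden $u$ and that (3) and (4) hold. Let the data be $N$ independent cases from a positive distribution $P_0$, and put $y_0=\Psi(P_0)$.*

*(a) If $P_0\in M$, then $0<\rho(y_0)<\infty$ and, almost surely,*
$$\log P(Data\mid G)=\max_{\theta\in\Theta}\log P_\theta(Data)-\frac d2\log\frac N{2\pi}+\log\frac{\rho(y_0)}{\sqrt{\det I(y_0)}}+o(1).$$
*Moreover, if $\hat y$ is the maximum likelihood estimate of $q$, the posterior distribution of $\sqrt N(q-\hat y)$ converges in total variation to the centered normal distribution with covariance $I(y_0)^{-1}$.*

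*(b) If $P_0\notin M$, then $P(Data\mid G)/P_0(Data)=o_p(N^{-d/2})$. This ratio is exponentially small if $P_0$ is outside the closure of $M$.*

**Proof:** Let $\hat P$ be the empirical distribution, which converges to $P_0$ almost surely. For any distribution $P$,
$$\log\frac{P(Data)}{P_0(Data)}=N\big(\mathrm{KL}(\hat P\|P_0)-\mathrm{KL}(\hat P\|P)\big).\tag{7}$$
By Pinsker's inequality this is eventually at most $-cN$, for some $c>0$, uniformly for $P$ outside any fixed neighborhood of $P_0$. This settles the case in which $P_0$ is outside the closure of $M$.

Suppose now that $P_0$ is in the closure. By continuity, $\Phi(y_0)=P_0$. If $v$ has no hidden parent, every entry of $\theta_v$ is at least $\min_xP_\theta(x)$, so $y_0\in Y$. The rational identities $\Psi\circ\Phi=\mathrm{id}$ and $\sum_x\Phi_x=1$ hold on the open set $O$, and hence also near $y_0$. Thus $\Phi$ is an immersion into the simplex near $y_0$, and $I(y_0)$ is positive definite.

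Put $\ell_N(y)=\sum_x\hat P(x)\log\Phi_x(y)$, so that
$$P(Data\mid G)=\int_O e^{N\ell_N(y)}\rho(y)\,dy.$$
Near $y_0$, the functions $\ell_N$ converge with all derivatives to a function with gradient zero and Hessian $-I(y_0)$ at $y_0$. On a small ball $B\subset Y$ around $y_0$ they are therefore eventually uniformly strongly concave, with interior maximizers $\hat y\to y_0$.

Since $y=\Psi(\Phi(y))$ on $O$, the set $\Phi(O\setminus B)$ avoids a neighborhood of $P_0$. By (7), it contributes at most $e^{-cN}P_0(Data)$ to the integral. On $B$, substitute $y=\hat y+s/\sqrt N$. By Theorem 3 and dominated convergence, the functions $e^{N(\ell_N(y)-\ell_N(\hat y))}\rho(y)\mathbf 1_B(y)$ converge in $L^1(ds)$ to $\rho(y_0)e^{-s^\top I(y_0)s/2}$. Hence
$$P(Data\mid G)=e^{N\ell_N(\hat y)}\Big(\frac{2\pi}N\Big)^{d/2}\Big(\frac{\rho(y_0)}{\sqrt{\det I(y_0)}}+o(1)\Big).$$

If $P_0\in M$, then $\rho(y_0)>0$ by Theorems 1 and 3. Eventually $\hat y$ lies in $O$ and maximizes the likelihood over $O$. This proves both claims in (a). If $P_0\notin M$, then $y_0\notin O$ and $\rho(y_0)=0$. Part (b) follows because, by (7),
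$$0\le N\ell_N(\hat y)-\log P_0(Data)\le N\,\mathrm{KL}(\hat P\|P_0)=O_p(1).\tag{8}$$
□

**Corollary 1** *Consider finitely many networks over $V$ that satisfy the hypotheses of Theorem 4 and have positive prior probabilities. If $P_0$ lies in the models of $G_1$ and $G_2$, of dimensions $d_1$ and $d_2$, then*
$$\log\frac{P(Data\mid G_1)}{P(Data\mid G_2)}=\frac{d_2-d_1}2\log N+O_p(1).$$
*Let $d^*$ be the least dimension of a model containing $P_0$. If $P_0$ is not in the closure of a model of smaller dimension, then the posterior concentrates on the models of dimension $d^*$ that contain $P_0$.*

**Proof:** Combine Theorem 4 with (8). □

### 5.2 The number of hidden states

Some threshold is necessary. The next bound uses the familiar device of emptying superfluous states (Yamazaki and Watanabe, 2003; Rousseau and Mengersen, 2011).

**Proposition 2** *Suppose that the hidden variables have no parents and have Dirichlet$(\alpha,\dots,\alpha)$ priors, and that the other rows have uniform priors, all independent. Let $P_0$ be a positive distribution of the network obtained by deleting $U$, and let $d_0$ be the number of parameters of that network. Then*
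$$\log P(Data\mid G)\ge\sup_\theta\log P_\theta(Data)-\frac12\Big(d_0+\alpha\sum_u(k_u-1)\Big)\log N-O_p(1).$$

**Proof:** Require every nonzero hidden state to have probability at most $N^{-1/2}$. Require the observable rows in which all hidden parents are zero to be within $N^{-1/2}$ of the rows of $P_0$. This set of parameters has prior probability at least a constant times $N^{-(d_0+\alpha\sum_u(k_u-1))/2}$. On it, $P_\theta-P_0=O(N^{-1/2})$. Since $\hat P-P_0=O_p(N^{-1/2})$, we have $N\,\mathrm{KL}(\hat P\|P_\theta)=O_p(1)$ uniformly on this set. So the log likelihood there is within $O_p(1)$ of its supremum. □

For the ternary P-structure with a uniform prior, $d_0=7$, and the penalty at such a $P_0$ is at most $\frac92\log N$. BIC charges $\frac{11}2\log N$. Thus BIC fails for this model even though it is a CEF.

For naive Bayes models the necessary and sufficient conditions nearly meet.

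**Theorem 5** *Consider the naive Bayes model with $n$ binary features and $k\ge2^{n-1}$ classes, with the prior of Proposition 2 and $\alpha\le1$. Its dimension is $d=2^n-1$. If $\alpha(k-1)>d$, the expansion in Theorem 4(a) holds at every positive distribution. If $\alpha(k-1)<d-n$, the error of BIC tends to infinity in probability at every positive product distribution.*

**Proof:** With $2^{n-1}$ classes, the class can record the first $n-1$ features, so the closure of the model is the whole simplex. The model is semi-algebraic, so it contains almost every distribution. By Sard's theorem, almost every distribution comes from a regular parameter.

Any positive $P$ is therefore the average of two such distributions, $P'$ and $2P-P'$. Combining their classes gives a regular parameter for $P$ with $2^n$ classes, and splitting a class gives one for any larger number. If $\alpha(k-1)>d$, then $k>2^n$ and (4) holds. The proof of Theorem 4 used $k_u\ge K_u$ only to obtain regular parameters, so it applies.

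The last statement is Proposition 2 with $d_0=n$. □

### 5.3 Causal effects

Under the causal reading of a network, $Q_C$ is the distribution of $C$ when the other observable variables are set by intervention. Extend the list of coordinates by allowing $S$ to be any connected set, and write $(q,q')$ for the extended vector. By the first part of the proof of Lemma 1, every $Q_C$ is a polynomial in $(q,q')$. Let $d_u^+$ and $K_u^+$ be defined from the extended list.

**Corollary 2** *Suppose that (3) holds, and that $k_u\ge K^+_u$ and $\alpha m_u>d_u^+$ for all hidden $u$. For every $P_0\in M$, the posterior distribution of $q'$ converges almost surely in total variation. The limit has a continuous density that is positive exactly on $\{q'(\theta):\theta\in\Theta,\ P_\theta=P_0\}$.*

**Proof:** The proofs of Theorems 1 and 3 use that the sets $S$ are connected, but not that they are reachable. So $(q,q')$ has a density $\rho^+(y,y')$ that is continuous for $y\in Y$ and positive exactly on the image of $\Theta$. That image is bounded. Hence the conditional density $\rho^+(y,\cdot)/\rho(y)$ is continuous at $y_0$ as a function with values in $L^1$. The likelihood depends only on $q$, whose posterior concentrates at $y_0$ by Theorem 4. □

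Thus $(q,q')$ is a transparent parameterization, in the sense of Gustafson (2015), for the interventional distributions of any such network.

### 5.4 Remaining questions

The thresholds $K_u$ grow quickly when hidden variables have hidden parents, and we do not know whether that growth is necessary. Below the thresholds, our results do not determine the learning coefficients.

The results are also specific to multinomial networks. In a linear Gaussian network with $Z_1\to A\leftarrow Z_2$, $A\to B$, and hidden common causes of $A$ and $B$, the covariances between $(Z_1,Z_2)$ and $(A,B)$ satisfy a tetrad constraint. This constraint defines a singular cone however many hidden causes are added. It would be useful to know exactly which Gaussian networks become regular.
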